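# The Speed Limit of Pairwise Route-Swapping under Polynomial Link Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonlinear pairwise swapping dynamics (NPSD) obeys two rules: travelers move only to routes that were cheaper on the previous day, and no route loses more flow than it carries. This paper determines how fast any process obeying these rules can approach user equilibrium. Link costs are separable polynomials of fixed degree with nonnegative coefficients, there are $n$ OD-pairs, and the goal is a relative error $\varepsilon$ in the Beckmann function. The swapping proportions may be set by a coordinator who knows the network. It is shown that i) for one OD-pair, exact equilibrium can be reached in three days; ii) $O(n\log^2(1/\varepsilon))$ days always suffice; iii) if the initial Beckmann value is at most twice the minimum, $O(\varepsilon^{-1/2}\log^{7/2}(1/\varepsilon))$ days suffice for every $n$; and iv) on some networks with such an initial state, every process needs $\Omega(\min\{n,\varepsilon^{-1/2}\})$ days. For these initial states the optimal worst-case time is therefore $\min\{n,\varepsilon^{-1/2}\}$, up to powers of $\log(1/\varepsilon)$, whatever the numbers of links and routes.

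## 1 Introduction

Beckmann et al. (1956) identified the user equilibrium (UE) of Wardrop (1952) with the minimum of a convex function. Smith (1984) explained how travelers may arrive there, through the proportional-switch adjustment process (PAP). Zhang et al. (2015) replaced the linear revision protocol of PAP by a nonlinear one that never over-swaps. They gave a Lyapunov analysis of the resulting NPSD in continuous time, studied its day-to-day convergence rate numerically, and proposed swapping algorithms as a topic for further work. This raises the question of how much any better revision protocol could gain.

Earlier results on speed fall into three groups. The first concerns particular classes of rerouting policies. The closest work is Fischer et al. (2010), whose sampling policy approximates the Beckmann minimum in polynomial time for one OD-pair. They also proved a lower bound of order $q/\sqrt\varepsilon$ for costs of elasticity $q$. That bound concerns Markovian policies that must avoid increasing the potential over a whole class of costs. It does not cover a protocol that is tuned to the network or overshoots on purpose.

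The second group concerns optimization methods. Acceleration gives an error $O(t^{-2})$ after $t$ steps (Nesterov 2004; for routing, Vu et al. 2021). These methods are not restricted to moves toward cheaper routes, and their constants depend on the network. Gradient descent without momentum attains about $t^{-1.27}$ on smooth convex functions (Altschuler and Parrilo 2025), and predetermined step-lengths cannot do better (Jeong and Hong 2026).

The third group concerns the shortest sequences of improving moves in games with finitely many indivisible players. These can be exponentially long (Fabrikant et al. 2004).

This paper studies the shortest sequences for divisible traffic and simultaneous daily swaps. For separable polynomial costs, we prove a lower bound for all pairwise swapping processes and construct processes that match it up to logarithmic factors. Thus the order $q/\sqrt\varepsilon$ survives when the restrictions of Fischer et al. are removed, provided that there are enough OD-pairs. Moreover, the exponent of accelerated methods is attainable although nobody ever moves to a route that was more costly. To our knowledge, neither conclusion was known. Our constructions use full knowledge of the costs. They bound the number of days and do not bound the coordinator's computing time.

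Section 2 recalls NPSD and shows that it can be slow. Section 3 defines the class of processes and treats one OD-pair. Section 4 gives the two upper bounds. Section 5 gives the example that proves the lower bound, and Section 6 concludes.

## 2 NPSD

There are $n$ OD-pairs. Pair $w$ has demand $d^w>0$ and a finite set $K^w$ of routes without repeated links. A flow $\mathbf f=(f_k)$ is nonnegative and meets the demands. It induces link flows $v_a$, link costs $c_a(v_a)$ and route costs $C_k(\mathbf f)=\sum_{a\in k}c_a(v_a)$. Throughout,

$$c_a(v)=\sum_{i=0}^q b_{ai}v^i,\qquad b_{ai}\ge0,\quad q\ge1. \tag{1}$$

This includes the usual BPR function, for which $q=4$. The Beckmann function $V(\mathbf f)=\sum_a\int_0^{v_a}c_a(v)\,dv$ is convex with gradient $\mathbf C(\mathbf f)$, and its minimizers are the UE flows. We fix a UE $\mathbf f^*$ and assume $V^*=V(\mathbf f^*)>0$.

**Definition 1** (accuracy). Let $\operatorname{err}(\mathbf f)=V(\mathbf f)/V^*-1$. A flow is *$\varepsilon$-accurate* if $\operatorname{err}(\mathbf f)\le\varepsilon$.

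Write $\mathbf C^t=\mathbf C(\mathbf f^t)$ for the costs on day $t$. The day-to-day evolution equation is

$$f_k^{t+1}=f_k^t+\sum_{p\in K^w}f_p^t\rho_{pk}^t-f_k^t\sum_{p\in K^w}\rho_{kp}^t,\qquad k\in K^w. \tag{2}$$

Let $R_k^t=\{p\in K^w: C_p^t<C_k^t\}$. NPSD with reaction sensitivity $\theta>0$ uses

$$\rho_{kp}^t=\frac{1-\exp(-\theta(C_k^t-C_p^t))}{|R_k^t|}\quad\text{for }p\in R_k^t, \tag{3}$$

and $\rho_{kp}^t=0$ otherwise. Two networks with one OD-pair, unit demand and constant costs show that there is room for improvement.

In the first, two routes cost $1$ and $1+2\varepsilon$, and all traffic starts on the second. The error on day $t$ is $2\varepsilon e^{-2\theta\varepsilon t}$, so NPSD needs at least $\ln2/(2\theta\varepsilon)$ days.

In the second, $\theta$ may be chosen anew each day. Route $0$ costs $1$, route $k\in\{1,\dots,N\}$ costs $3/2+k/(2N)$, and all traffic starts on route $N$. Put $H_t=\sum_kf_k^t(k+1)^{-1/2}$. For $k\ge1$ we have $\rho_{kp}^t\le1/k$ and

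$$\frac1k\sum_{p<k}(p+1)^{-1/2}\le2k^{-1/2}\le3(k+1)^{-1/2}.$$

Hence $H_{t+1}\le4H_t$ and $f_0^t\le4^tN^{-1/2}$. A $1/4$-accurate flow has $f_0\ge1/2$, so it takes at least $\frac14\log_2N-\frac12$ days. No tuning of NPSD therefore gives a bound independent of the number of routes.

## 3 Selfish swapping processes

We discard formula (3) and keep only the rules behind it.

1) The demand is fixed.
2) A traveler may move only to a route that was strictly cheaper on the previous day.
3) There is no over-swapping.

**Definition 2** (selfish swapping process, SSP). An SSP is a sequence of flows satisfying Eq. (2) with arbitrary proportions $\rho_{kp}^t\ge0$ such that

$$\rho_{kp}^t>0\ \Rightarrow\ C_p^t<C_k^t,\qquad \sum_p\rho_{kp}^t\le1. \tag{4}$$

The class contains NPSD with any sensitivities and PAP with any step-lengths that avoid over-swapping. Its members may use memory, but this is only a convenience. If we delete the days between repeated flows in a finite SSP, no day is idle and the proportions become a function of the current flow.

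Call two routes of one OD-pair *twins* if they have the same nonconstant links and the same total cost on their constant links. Both $V$ and $\mathbf C$ depend only on the total flow of each class of twins. An SSP for the merged classes lifts to the original routes by treating twins alike and sending arrivals to one representative. In proving upper bounds, we may thus assume that there are no twins.

Four properties will be used.

**Property 1** (potential bounds). Every flow satisfies

$$\mathbf C(\mathbf f)\cdot\mathbf f\le(q+1)V(\mathbf f),\qquad \mathbf C(\mathbf f)\cdot\mathbf f^*\le V^*+qV(\mathbf f).$$

**Proof.** The first inequality holds for each monomial in Eq. (1). The second follows from the first and from $V^*\ge V(\mathbf f)+\mathbf C(\mathbf f)\cdot(\mathbf f^*-\mathbf f)$. □

**Property 2** (secant slope). Let $c(v)=\sum_ib_iv^i$ be as in Eq. (1) and let $\bar v>0$. Define the polynomial $\beta$ by $c(v)-c(\bar v)=\beta(v)(v-\bar v)$. Then $\beta$ is nonnegative and nondecreasing on $[0,\infty)$, and $\bar v\beta(0)\le c(\bar v)$. For $0\le v\le(1+1/q)\bar v$,

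$$c(v)\le3c(\bar v),\qquad\beta(v)\le3q\beta(0),\qquad\bar v\beta'(v)\le2q^2\beta(0). \tag{5}$$

**Proof.** We have

$$\beta(v)=\sum_{i=1}^qb_i\sum_{j=0}^{i-1}v^j\bar v^{\,i-1-j},\qquad\beta(0)=\sum_{i=1}^qb_i\bar v^{\,i-1}.$$

This gives the first assertions. On the stated range, $v^j\le3\bar v^j$ for $0\le j\le q$. Eq. (5) follows term by term, using $\sum_{j<i}j\le q^2/2$ for the derivative. □

**Property 3** (cross term). For $c$ as in Eq. (1) and $u,v,\bar v\ge0$,

$$(c(u)-c(\bar v))(\bar v-v)\le q\,(c(u)-c(\bar v))(u-\bar v)+3\,(c(v)-c(\bar v))(v-\bar v).$$

**Proof.** Both terms on the right are nonnegative. If $\bar v=0$, the left side is nonpositive. If $|v-\bar v|\le q|u-\bar v|$, the first term suffices.

In the remaining case, $\bar v>0$ and $|u-\bar v|<|v-\bar v|/q$. We claim that $\beta(u)\le3q\beta(v)$. For $u\le v$ this follows from monotonicity. For $u>v$ we must have $v<\bar v$, so $u\le(1+1/q)\bar v$ and Eq. (5) applies. Thus $|c(u)-c(\bar v)|\le3|c(v)-c(\bar v)|$, and the second term suffices. □

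**Property 4** (gathering). Suppose that pair $w$ has positive flow on a route that is not shortest. Then two days of swaps within $w$, with the other pairs at rest, can put all of $d^w$ on one route.

**Proof.** Let $S$ be the set of currently shortest routes of $w$. On the first day, move all flow of $w$ outside $S$ into $S$. This positive amount may be split arbitrarily.

Distinct routes $k,p\in S$ have equal cost and are not twins, so they differ in a nonconstant link. The next day's difference $C_k-C_p$ is therefore a polynomial in the split that increases strictly when flow is shifted from $p$ to $k$. Choose a split at which none of these finitely many nonzero polynomials vanishes. On the second day, move everybody to the unique cheapest route in $S$. □

**Theorem 1.** For one OD-pair with costs (1), an SSP reaches an exact UE from any initial flow within three days.

**Proof.** If the initial flow is not a UE, gather the demand $d$ on a route $P$. Let $k\ne P$ have $f_k^*>0$. A link of $P$ outside $k$ now carries $d>v_a^*$, and a link of $k$ outside $P$ carries $0<v_a^*$. Hence

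$$C_P-C_k\ge C_P(\mathbf f^*)-C_k(\mathbf f^*)\ge0.$$

The first inequality is strict if the routes differ in a nonconstant link. Otherwise the second is strict, because they are not twins. On the third day we may therefore move $f_k^*$ from $P$ to each such $k$. □

## 4 Convergence rate

In this section $0<\varepsilon\le1/2$ and $\ell=\log_2(q/\varepsilon)$. All constants in $O(\cdot)$ are absolute.

### 4.1 Few OD-pairs

With several pairs, the congestion caused by one pair can block the routes that another needs. We respond by overshooting. On each day when the travelers are blocked, a measure of disequilibrium is made to double, and this cannot continue for long.

**Theorem 2.** For $n$ OD-pairs with costs (1), an SSP reaches an $\varepsilon$-accurate flow from any initial flow within $O(qn\ell^2)$ days.

**Proof.** Put $\eta=1/(4q+5)$ and $\gamma=\eta\varepsilon/(2q+1)$.

**Construction.** Every pair is initially *dormant*, and it becomes *active* when it has been gathered. The flow of an active pair $w$ consists of a settled part $(g_k)$, which never moves again, and a *convoy* of mass $m^w$ on a single route $P^w$. On activation, $g_k=0$ and $m^w=d^w$.

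We maintain $g_k\le(1+\gamma)f_k^*$ and call $u_k=(1+\gamma)f_k^*-g_k$ the *vacancy* of route $k$. The total vacancy of the pair is $U^w=m^w+\gamma d^w$.

Until the flow is $\varepsilon$-accurate, apply the first available rule below.

1) If a dormant pair has flow on a route that is not shortest, gather it by Property 4.
2) If an active pair with $m^w>0$ has vacancy at least $\eta U^w$ on routes strictly cheaper than $P^w$, move $\min\{m^w,\eta U^w\}$ of its convoy into those vacancies and declare it settled.
3) Otherwise, move every convoy that is not on a shortest route to a shortest route.

All these moves satisfy Eq. (4). Rule 1 is used at most once per pair. Rule 2 either empties a convoy or multiplies $U^w$ by $1-\eta$, and $\gamma d^w\le U^w\le(1+\gamma)d^w$. Rules 1 and 2 are thus used at most

$$n\left(2+\eta^{-1}\ln(1+1/\gamma)\right)=O(qn\ell) \tag{6}$$

times. It remains to bound the length of a run of Rule 3.

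**A blocked day.** Suppose that Rule 3 is used on day $t$. We claim that

$$(1-\eta)\,\mathbf C^t\cdot\mathbf f^t+\eta\,\mathbf C^t\cdot\mathbf f^{t+1}\le(1+\gamma)\,\mathbf C^t\cdot\mathbf f^*. \tag{7}$$

We check this pair by pair, writing $\pi^w$ for the shortest route cost. A dormant pair contributes $d^w\pi^w$ to the left side, which is at most its contribution to the right. An active pair contributes

$$\sum_{k\in K^w}C_k^tg_k+m^w\left[(1-\eta)C^t_{P^w}+\eta\pi^w\right].$$

If $m^w>0$, the failure of Rule 2 gives

$$\sum_{k\in K^w}C_k^tu_k\ge U^w\left[(1-\eta)C^t_{P^w}+\eta\pi^w\right].$$

Since $m^w\le U^w$, the contribution is at most $\sum_{k\in K^w}C_k^t(g_k+u_k)$. The same bound is clear if $m^w=0$. This proves Eq. (7).

Define $G_t=\mathbf C^t\cdot(\mathbf f^t-\mathbf f^*)$ and $A_t=\mathbf C^t\cdot\mathbf f^*$. Convexity and Property 1 give

$$G_t\ge V(\mathbf f^t)-V^*>\varepsilon V^*,\qquad A_t\le(q+1)V^*+qG_t\le\frac{2q+1}{\varepsilon}G_t. \tag{8}$$

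After division by $\eta$, Eq. (7) becomes

$$(4q+4)G_t\le\mathbf C^t\cdot(\mathbf f^*-\mathbf f^{t+1})+\frac{\varepsilon}{2q+1}A_t. \tag{9}$$

**Boundedness.** The right side of Eq. (9) is at most $2A_t$. Hence $(2q+2)G_t\le(q+1)V^*+qG_t$, and so $G_t\le V^*$.

**Growth.** Every flow satisfies $\mathbf C(\mathbf f^*)\cdot(\mathbf f-\mathbf f^*)\ge0$. Using this, and applying Property 3 on each link with $\bar v=v_a^*$, we obtain

$$\mathbf C^t\cdot(\mathbf f^*-\mathbf f^{t+1})\le(\mathbf C^t-\mathbf C(\mathbf f^*))\cdot(\mathbf f^*-\mathbf f^{t+1})\le qG_t+3G_{t+1}.$$

By Eq. (8), the last term of Eq. (9) is at most $G_t$. Therefore $G_{t+1}\ge(q+1)G_t\ge2G_t$.

During a run of Rule 3, $G_t$ lies in $(\varepsilon V^*,V^*]$ and at least doubles daily. A run thus lasts at most $1+\log_2(1/\varepsilon)$ days. Together with Eq. (6), this proves the theorem. □

### 4.2 Arbitrarily many OD-pairs

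The second construction works in phases. In each phase, a small share of the travelers are assigned new routes. Each of them waits until the assigned route has been cheaper than the present one, and then moves. Set

$$\lambda=\frac{\varepsilon}{24(q+1)},\qquad\mu=2(q+1)\lambda=\frac\varepsilon{12},\qquad T=2^L,\qquad\delta=\frac1{4q^2(L+1)^2},$$

where $L$ is the least positive integer such that

$$\lambda4^L\ge24q(L+1). \tag{10}$$

By minimality, $L=O(\ell)$ and $T=O(q\sqrt{\ell/\varepsilon})$.

The assignment resembles a proximal step (Rockafellar 1976), with a proportional switching fee in place of a quadratic penalty.

**Property 5** (target flow). For every flow $\mathbf f$ there are amounts $m_{kp}\ge0$, indexed by routes of a common OD-pair, with $\sum_pm_{kp}=\delta f_k$, such that the flow $y_p=(1-\delta)f_p+\sum_km_{kp}$ satisfies

$$m_{kp}>0,\ k\ne p\quad\Rightarrow\quad C_p(\mathbf y)\le(1-\lambda)C_k(\mathbf y), \tag{11}$$

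$$(1-\mu\delta)V(\mathbf y)\le(1-\delta)V(\mathbf f)+\delta V^*. \tag{12}$$

**Proof.** For a continuous vector field $F$ on a nonempty compact convex subset $X$ of a Euclidean space, there is $m\in X$ with $F(m)\cdot(m'-m)\ge0$ for all $m'\in X$ (Hartman and Stampacchia 1966). Apply this to the nonnegative arrays with the stated row sums, taking

$$F_{kp}=C_p(\mathbf y)\quad(p\ne k),\qquad F_{kk}=(1-\lambda)C_k(\mathbf y).$$

Then $m_{kp}>0$ implies $F_{kp}=\min_jF_{kj}$, which gives Eq. (11).

It also gives $(1-\lambda)C_p(\mathbf y)\le C_j(\mathbf y)$ for every route $j$ of the same pair, including when $p=k$. Hence $\mathbf z=\mathbf y-(1-\delta)\mathbf f$ satisfies $(1-\lambda)\mathbf C(\mathbf y)\cdot\mathbf z\le\delta\,\mathbf C(\mathbf y)\cdot\mathbf f^*$. By convexity and Property 1,

$$V(\mathbf y)-V((1-\delta)\mathbf f+\delta\mathbf f^*)\le\mathbf C(\mathbf y)\cdot(\mathbf z-\delta\mathbf f^*)\le2\lambda\delta\,\mathbf C(\mathbf y)\cdot\mathbf f^*\le\mu\delta V(\mathbf y).$$

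A second use of convexity gives Eq. (12). □

We must show that few travelers wait long. For affine costs, this will follow from the fact that $2\sum_{s<r}\xi_s\xi_r+\sum_s\xi_s^2$ is a square. The next property extends that fact to varying slopes, using the dyadic decomposition familiar from the Rademacher–Menshov inequality. Only decreases of the slope need to be small, which matters on links that start empty.

A *dyadic interval* is a subset of $\{0,\dots,T-1\}$ of the form $\{j2^i,\dots,(j+1)2^i-1\}$ with integers $j\ge0$ and $0\le i\le L$.

**Property 6** (dyadic inequality). Let $\xi_0,\dots,\xi_{T-1}$ be real, and let $\beta_0,\dots,\beta_{T-1}\ge b\ge0$ satisfy

$$\sum_{s=1}^{T-1}\max(0,\beta_{s-1}-\beta_s)\le\frac b{(L+1)^2}.$$

Then, with $J$ ranging over the dyadic intervals,

$$2\sum_J\ \sum_{s,r\in J,\ s<r}\beta_s\xi_s\xi_r+(L+1)\sum_s\beta_s\xi_s^2\ge0. \tag{13}$$

**Proof.** Fix $J$ with first element $s_0$, and put $X_s=\sum_{r\in J,\,r\ge s}\xi_r$. Summation by parts gives

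$$\begin{aligned}2\sum_{s,r\in J,\ s<r}\beta_s\xi_s\xi_r+\sum_{s\in J}\beta_s\xi_s^2&=\sum_{s\in J}\beta_s(X_s^2-X_{s+1}^2)\\&=\beta_{s_0}X_{s_0}^2+\sum_{s\in J,\ s>s_0}(\beta_s-\beta_{s-1})X_s^2.\end{aligned}$$

Let $Q=\sum_J(\sum_{s\in J}\xi_s)^2$. A final segment of a dyadic interval is a disjoint union of at most $L+1$ dyadic intervals. The Cauchy–Schwarz inequality therefore gives $X_s^2\le(L+1)Q$.

Each index belongs to exactly $L+1$ dyadic intervals. Summing over $J$, we see that the left side of Eq. (13) is at least

$$bQ-(L+1)^2Q\sum_{s\ge1}\max(0,\beta_{s-1}-\beta_s)\ge0.\qquad\square$$

Now start a phase at $\mathbf f^0=\mathbf f$ and choose $\mathbf y$ by Property 5. Each positive $m_{kp}$ with $k\ne p$ is a *packet*. It stays on route $k$ until the first day $t$ with $C_p^t<C_k^t$, and uses route $p$ from day $t+1$ on. Nothing else moves, so this is an SSP. Let $S_t$ be the set of packets still on their original routes on day $t$, and put

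$$M_t=\sum_{(k,p)\in S_t}m_{kp}C_k(\mathbf y).$$

**Property 7** (halving). For every $t\ge0$, $M_{t+T}\le M_t/2$.

**Proof.** Let $\bar v_a$ be the link flows of $\mathbf y$. Let $\mathrm{out}_a^s$ be the mass of the packets in $S_s$ whose original route uses $a$. Let $\mathrm{in}_a^s$ be the mass of those whose assigned route uses $a$. Both are nonincreasing in $s$. Since $\bar v_a\ge(1-\delta)v_a^0$,

$$\xi_a^s:=v_a^s-\bar v_a=\mathrm{out}_a^s-\mathrm{in}_a^s,\qquad\mathrm{out}_a^s\le2\delta\bar v_a,\qquad\mathrm{in}_a^s\le\bar v_a. \tag{14}$$

Links with $\bar v_a=0$ stay empty and are omitted. On the others, let $\beta_a$ be the secant slope at $\bar v_a$ and write $\beta_a^s=\beta_a(v_a^s)$. As $2\delta\le1/q$, Eq. (5) applies throughout the phase.

**Slopes.** The daily decreases of $v_a^s$ sum to at most $\mathrm{out}_a^0\le2\delta\bar v_a$. By Eq. (5), the daily decreases of $\beta_a^s$ sum to at most

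$$4q^2\delta\beta_a(0)=\beta_a(0)/(L+1)^2.$$

Thus Property 6 applies on each link, with $b=\beta_a(0)$, to any $T$ consecutive days.

**Waiting.** If $s<r$, every packet in $S_r$ had $C_k^s\le C_p^s$. By Eq. (11),

$$\sum_a\beta_a^s\xi_a^s\xi_a^r=\sum_{(k,p)\in S_r}m_{kp}\Big[(C_k^s-C_p^s)-(C_k(\mathbf y)-C_p(\mathbf y))\Big]\le-\lambda M_r. \tag{15}$$

**Squared deviations.** Let $E=\sum_{s=t}^{t+T-1}\sum_a\beta_a^s(\xi_a^s)^2$. Eq. (15) with $r=s+1$ gives

$$E\le\sum_{s=t}^{t+T-1}\sum_a\beta_a^s(\xi_a^s-\xi_a^{s+1})^2.$$

Here $\xi_a^s-\xi_a^{s+1}$ is the difference between the daily decrements of $\mathrm{out}_a$ and $\mathrm{in}_a$. Both decrements lie in $[0,\bar v_a]$, so the square of their difference is at most $\bar v_a$ times their sum. Also $\bar v_a\beta_a^s\le3qc_a(\bar v_a)$ by Property 2. Telescoping and using Eq. (11), we get

$$E\le3q\sum_ac_a(\bar v_a)(\mathrm{out}_a^t+\mathrm{in}_a^t)=3q\sum_{(k,p)\in S_t}m_{kp}(C_k(\mathbf y)+C_p(\mathbf y))\le6qM_t.$$

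**Combination.** Apply Eq. (13) to days $t,\dots,t+T-1$ and sum over the links. By Eq. (15), every dyadic interval contributes a nonpositive amount to the first term. The full interval contributes at most $-\lambda T(T-1)M_{t+T}$. Consequently,

$$\tfrac12\lambda T^2M_{t+T}\le(L+1)E\le6q(L+1)M_t.$$

Eq. (10) now gives the claim. □

**Theorem 3.** For any number of OD-pairs with costs (1), and any initial flow with $V(\mathbf f^0)\le2V^*$, an SSP reaches an $\varepsilon$-accurate flow within $O(q^3\varepsilon^{-1/2}\ell^{7/2})$ days. If $V(\mathbf f^0)>2V^*$, a further $O\big(q^3\log^{7/2}(2q)\log(V(\mathbf f^0)/V^*)\big)$ days suffice.

**Proof.** Run a phase from $\mathbf f$ for $2LT$ days, cancel the remaining assignments, and call the resulting flow $\mathbf f^+$. By Eq. (14) and Property 1,

$$M_0=\sum_ac_a(\bar v_a)\,\mathrm{out}_a^0\le2\delta(q+1)V(\mathbf y).$$

On each link, the final flow exceeds $\bar v_a$ by at most $\mathrm{out}_a^{2LT}$, and the cost on that range is at most $3c_a(\bar v_a)$. Property 7 and $3\cdot4^{-L}\le\lambda$ therefore give

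$$V(\mathbf f^+)-V(\mathbf y)\le3M_{2LT}\le3\cdot4^{-L}M_0\le\mu\delta V(\mathbf y).$$

Combine this with Eq. (12) and $(1+\mu\delta)/(1-\mu\delta)\le1+3\mu\delta$. Since $3\mu=\varepsilon/4$, we obtain

$$\operatorname{err}(\mathbf f^+)\le(1-\delta)(1+3\mu\delta)\operatorname{err}(\mathbf f)+3\mu\delta\le(1-\delta/2)\operatorname{err}(\mathbf f)+\delta\varepsilon/4.$$

Equivalently,

$$\operatorname{err}(\mathbf f^+)-\varepsilon/2\le(1-\delta/2)\big(\operatorname{err}(\mathbf f)-\varepsilon/2\big). \tag{16}$$

Because $(1-\delta/2)^{3/\delta}<1/3$, a sequence of $3/\delta$ phases turns a $2\varepsilon$-accurate flow into an $\varepsilon$-accurate one. This takes $6LT/\delta=O(q^3\varepsilon^{-1/2}\ell^{7/2})$ days.

Apply this step with accuracies $1/2,1/4,\dots$, ending at the first one that is at most the required $\varepsilon$. The durations are bounded by a geometric series, which proves the first assertion. For the second, first iterate Eq. (16) with accuracy $1/2$ until the error is at most $1$. □

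## 5 Worst-case example

The example is a traffic version of the chain construction used for lower bounds in convex optimization (Nesterov 2004). There the delay comes from limited information. Here everything may be known in advance, and the delay comes from the incentives.

### 5.1 Example network

Fix integers $h,q\ge1$, and put $\alpha=\min\{1,q/h\}$ and $\sigma=\alpha/(4h)$. Take $h+1$ node-disjoint main links with costs

$$c_0(v)=1+\alpha,\qquad c_j(v)=v^q\quad(1\le j<h),\qquad c_h(v)=1.$$

OD-pair $j\in\{1,\dots,h\}$ has unit demand and its own origin and destination. Connectors lead from its origin to the tails of main links $j-1$ and $j$, and from their heads to its destination. The connector from origin $j$ to link $j$ has constant cost $\sigma$, and all other connectors are free.

Pair $j$ thus has exactly two routes: an *old* route through link $j-1$ and a *new* route through link $j$. Let $x_j$ be the flow on the new route. For $1\le j<h$, link $j$ carries $1+x_j-x_{j+1}$. The initial state is $\mathbf x^0=\mathbf0$.

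### 5.2 Lower bound

**Theorem 4.** On this network $V(\mathbf x^0)\le2V^*$, and every SSP satisfies $\operatorname{err}(\mathbf x^t)\ge\alpha^2/12$ for all $t<h$.

**Proof.** We first limit which pairs can move, and then bound the error.

**Propagation.** We show by induction that $x_j^t=0$ for all $j>t$. This holds on day $0$. If it holds on day $t$ and $j>t+1$, then main links $j-1$ and $j$ both cost $1$. The new route of pair $j$ costs $1+\sigma$ and its old route costs $1$. Hence $x_j^{t+1}=0$ by Eq. (4).

**Error.** Let $\varphi(z)=\int_0^z((1+s)^q-1)\,ds$. This function is convex and nonnegative on $[-1,1]$, and $\varphi(z)\ge qz^2/2$ for $z\ge0$. The linear terms in $V$ telescope, leaving

$$V(\mathbf x)-V(\mathbf0)=-\alpha x_1+\sum_{j=1}^{h-1}\varphi(x_j-x_{j+1})+\sigma\sum_{j=1}^hx_j. \tag{17}$$

The right side is always at least $-\alpha$, and it equals $-3\alpha/4$ at $\mathbf x=(1,\dots,1)$. Thus

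$$V(\mathbf0)-\alpha\le V^*\le V(\mathbf0)-3\alpha/4.$$

Moreover, $V(\mathbf0)=1+\alpha+(h-1)/(q+1)$ lies in $[2\alpha,3/\alpha]$. It follows that $V(\mathbf0)\le2V^*$ and $V^*\le3/\alpha$.

For $t<h$ we have $x_h^t=0$. If $h\ge2$, Jensen's inequality gives

$$\sum_{j=1}^{h-1}\varphi(x_j^t-x_{j+1}^t)\ge(h-1)\,\varphi\!\left(\frac{x_1^t}{h-1}\right)\ge\frac\alpha2(x_1^t)^2.$$

By Eq. (17), $V(\mathbf x^t)\ge V(\mathbf0)-\alpha/2$. This also holds if $h=1$, because then $t=0$. Hence $V(\mathbf x^t)-V^*\ge\alpha/4\ge\alpha^2V^*/12$. □

The new route of pair $j$ is strictly more costly on every day before $j-1$. The theorem therefore remains true if travelers may swap between equally costly routes, or may act on the costs of any earlier day.

Let $D_q(n,\varepsilon)$ be the least number of days in which some SSP reaches an $\varepsilon$-accurate flow, in the worst case over networks with at most $n$ OD-pairs and costs (1), and over initial flows with $V(\mathbf f^0)\le2V^*$.

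**Corollary 1.** There is an absolute constant $B$ such that, for all $n,q\ge1$ and $0<\varepsilon\le1/16$,

$$\min\left\{n,\left\lfloor\frac q{4\sqrt\varepsilon}\right\rfloor\right\}\le D_q(n,\varepsilon)\le B\min\left\{qn\log^2\frac q\varepsilon,\ \frac{q^3}{\sqrt\varepsilon}\log^{7/2}\frac q\varepsilon\right\}.$$

**Proof.** The upper bound follows from Theorems 2 and 3. For the lower bound, take $h$ equal to the left side in Theorem 4. Then $\alpha\ge4\sqrt\varepsilon$, so $\alpha^2/12>\varepsilon$. □

## 6 Conclusions and future research

### 6.1 Research conclusions

For separable polynomial costs of fixed degree with nonnegative coefficients, and initial Beckmann values at most twice the minimum, the following conclusions hold.

1) No revision protocol or step-length rule obeying Eq. (4) can guarantee $\varepsilon$-accuracy in fewer than order $\min\{n,\varepsilon^{-1/2}\}$ days, even with full knowledge of the network.
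2) A fully informed coordinator attains this limit up to powers of $\log(1/\varepsilon)$. For one OD-pair, three days give an exact UE.
3) NPSD does not attain the limit. Already for one OD-pair, it can need order $1/\varepsilon$ days with a fixed sensitivity, and order $\log N$ days on $N$ routes with any schedule of sensitivities.

### 6.2 Future research

Three questions are left open.

1) The bounds in Corollary 1 differ by logarithmic factors and in their dependence on $q$.
2) Our processes are coordinated and may raise $V$ on intermediate days. We do not know whether the same rates are possible with local information, or with $V$ decreasing daily.
3) Property 2 uses the polynomial form of the costs. Theorem 3 has not been proved for general costs of bounded elasticity.
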